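# Is Concavity Enough? The Approximability of Spectral Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Many criteria for choosing training data or experiments have the form $\operatorname{Tr} f(\sum_{i\in S}A_i)$, where the $A_i$ are positive semidefinite. Constant-factor approximations are known for the special functions $f$ that make this objective submodular. For other $f$, even concave ones, existing guarantees deteriorate with the conditioning of the data or require a large budget. We determine the best polynomial-time approximation ratio under matroid constraints, up to a universal constant, for every continuous nondecreasing $f$ with $f(0)=0$. Let $\delta(f)$ be the infimum of the ratio between $f$ and its least concave majorant. We achieve ratio $0.233\,\delta(f)$ under any matroid, and $0.369\,\delta(f)$ under cardinality and partition constraints. Any ratio above $\delta(f)$ is NP-hard, even for rank-one matrices. In particular, every concave criterion of this kind has a constant-factor approximation, with no assumption on the data. When $f(a)/a$ is bounded and the individual matrices are small, the threshold is exactly $\delta(f)$.

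## 1 Introduction

The value of a data set is often summarized by the spectrum of its Gram or Fisher information matrix. Suppose that item $i$ contributes a positive semidefinite matrix $A_i$. This matrix has rank one for a scalar observation, and higher rank for a multi-output observation or a batch of data. Choosing items then means maximizing

$$F(S):=\operatorname{Tr} f(A_S),\qquad A_S:=\sum_{i\in S}A_i, \tag{1}$$

over the feasible sets $S$.

The function $f$ encodes the learning procedure. With $f(a)=\frac12\log(1+a)$, (1) is the Gaussian information gain. With $f(a)=a/(1+a)$, it is the effective dimension. With $f(a)=1-e^{-2ta}$, it is the expected squared parameter error that gradient flow removes by time $t$, in noiseless least squares with an isotropic target. With $f(a)=\min(a,1)$, it is the optimal cost of principal component analysis when each component costs one unit.

All four functions are concave, but only the first makes $F$ submodular on all inputs. Beyond the submodular case, the usual approach is to bound a submodularity ratio and analyze a greedy algorithm (Bian et al., 2017; Chamon and Ribeiro, 2017; Harshaw et al., 2019). These bounds tend to zero as the matrices grow. The loss is real: Section 3.1 gives a concave criterion on which greedy selection of $k$ items attains only about $1/k$ of the optimum.

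Is concavity nevertheless enough for some other algorithm? And is it necessary? We show that both answers are yes, once concavity is understood up to a constant factor.

Call $f:[0,\infty)\to[0,\infty)$ *admissible* if it is continuous, nondecreasing, not identically zero, and $f(0)=0$. Its least concave majorant and its *concavity ratio* are

$$\hat f(a):=\sup_{\substack{y_0,y_1\ge0,\ w\in[0,1]\\(1-w)y_0+wy_1=a}}\big[(1-w)f(y_0)+wf(y_1)\big],\qquad \delta(f):=\inf_{a>0}\frac{f(a)}{\hat f(a)}.$$

We set $\delta(f)=0$ if $\hat f$ is infinite. Thus $\delta(f)\in[0,1]$, with $\delta(f)=1$ exactly when $f$ is concave.

**Theorem 1.1.** *Let $f$ be admissible, and consider maximizing (1) under a matroid constraint.*

*(a) There is a randomized polynomial-time $0.233\,\delta(f)$-approximation. For partition matroids, including cardinality constraints, the ratio is $0.369\,\delta(f)$.*

*(b) For every $\alpha\in(\delta(f),1]$ and $\eta>0$, approximation within $\alpha$ is NP-hard. This holds for partition matroids and rank-one matrices with $\|A_i\|\le\eta$.*

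*(c) Suppose $\sup_{a>0}f(a)/a<\infty$. For every $\varepsilon>0$ there is $\eta>0$ such that instances with all $\|A_i\|\le\eta$ have a randomized polynomial-time $(1-\varepsilon)\delta(f)$-approximation.*

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a constant-factor approximation therefore exists **if and only if $\delta(f)>0$**. Two consequences illustrate the classification.

- Every admissible concave criterion is approximable within a universal constant. The constant does not depend on the dimension, the budget, or the ranks and norms of the matrices.
- The two usual notions of degrees of freedom in ridge regression fall on opposite sides. The function $a/(1+a)$ has $\delta=1$. The function $a^2/(1+a)^2$ has $\delta=0$, so it admits no constant ratio.

We do not determine the best constant in (a). Section 6 shows that it cannot exceed $1/2$.

### 1.1 Additional Related Work

Monotone submodular functions have a $(1-1/e)$-approximation under any matroid (Calinescu et al., 2011). Friedland and Gaubert (2013) show that trace functions are submodular when $-f'$ is operator monotone. This covers logarithms and fractional powers; see also Sagnol (2013). For diagonal $0/1$ matrices and concave $f$, problem (1) is concave coverage, whose approximability was determined by Barman et al. (2021).

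The best-studied non-submodular criterion is Bayesian A-optimality. Thiery and Ward (2022) and Zhang et al. (2026) treat matroid and partition constraints, with ratios that depend on weak submodularity parameters. Convex relaxations give near-optimal designs when the budget is large compared with the dimension (Allen-Zhu et al., 2021) or the effective dimension (Dereziński et al., 2020). Those two papers, like Mussmann (2026) and Bansal and Xu (2026), concern minimization of the remaining error, which is a different approximation problem. To our knowledge, no constant ratio was known for general concave $f$.

Our proof uses the monotonicity of ridge leverage scores (Cohen et al., 2017). Agrawal et al. (2012) used monotone cost shares to compare independent and correlated sampling. Applying online linear optimization (Zinkevich, 2003) to a linear upper bound is familiar from submodular maximization (Chen et al., 2018). Our reductions follow the Label Cover approach of Feige (1998).

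## 2 Preliminaries

### 2.1 The Selection Problem

The input consists of rational positive semidefinite $d\times d$ matrices $A_1,\dots,A_n$ and a matroid of rank $k$ on $[n]$. We call its independent sets *feasible*, and discard items that are not feasible on their own. Let $\mathcal P$ be the convex hull of the indicator vectors $\mathbf 1_S$ of feasible sets. A partition matroid splits $[n]$ into parts and bounds the number of items taken from each.

An $\alpha$-approximation returns a feasible $S$ with $\mathbb E F(S)\ge\alpha\max_O F(O)$, where $O$ ranges over feasible sets. Our algorithms access $f$ and the matroid through oracles. We describe eigenvalue computations and convex optimization in exact arithmetic. The ratios in Theorem 1.1 leave slack for performing these steps to polynomially many bits.

### 2.2 Concave Trace Functions

Let $h$ be continuous with $h(0)=0$. We use the following facts about positive semidefinite matrices.

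**(T1)** $\operatorname{Tr}h(XX^\top)=\operatorname{Tr}h(X^\top X)$ for every matrix $X$. If $h$ is nondecreasing, then $A\preceq B$ implies $\operatorname{Tr}h(A)\le\operatorname{Tr}h(B)$. If $h$ is concave, so is $A\mapsto\operatorname{Tr}h(A)$.

**(T2)** If $h$ is concave and $H$ has diagonal blocks $H_{ii}$, then $\operatorname{Tr}h(H)\le\sum_i\operatorname{Tr}h(H_{ii})$. For convex $h$ the inequality is reversed.

**(T3)** If $h$ is concave, then $\operatorname{Tr}h(\sum_iB_i)\le\sum_i\operatorname{Tr}h(B_i)$.

These are classical (Bhatia, 1997), and (T3) is Rotfel'd's inequality. We use (T2) and (T3) in the form proved by Shoham et al. (2025, Section 6).

### 2.3 Reduction to Truncated Traces

Write $m(a):=\min(a,1)$. A *polygon* is a finite sum $g(a)=\sum_jw_j\,m(a/\tau_j)$ with $w_j\ge0$ and $\tau_j>0$. Its objective is $G(S):=\operatorname{Tr}g(A_S)$.

**Lemma 2.1.** *Let $\delta(f)>0$ and $\varepsilon>0$. One can compute in polynomial time a polygon such that*

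$$\delta(f)\,G(S)\le F(S)\le(1+\varepsilon)\,G(S)\qquad\text{for all }S\subseteq[n].$$

*If $\sup_a f(a)/a<\infty$, all $\tau_j$ can be taken at least as large as a positive constant depending only on $f$ and $\varepsilon$.*

*Proof.* Let $a_{\max}:=\max(1,\sum_i\operatorname{Tr}A_i)$, and let $Z$ be a common denominator of the input entries. The product of the nonzero eigenvalues of $ZA_S$ is a positive integer. Hence every nonzero eigenvalue of $A_S$ lies in $[\tau_0,a_{\max}]$, where $\tau_0:=(Za_{\max})^{-d}$.

Put $\tau_j:=(1+\varepsilon)^j\tau_0$, stopping at the first $\tau_J\ge a_{\max}$. There are polynomially many such points. Let $g$ be the upper concave hull of $(0,0)$ and the points $(\tau_j,f(\tau_j))$, continued as a constant. It is a polygon, and $\delta(f)g\le\delta(f)\hat f\le f$. For $a\in[\tau_j,\tau_{j+1}]$,

$$f(a)\le g(\tau_{j+1})\le(1+\varepsilon)g(\tau_j)\le(1+\varepsilon)g(a).$$

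This proves the first claim.

If $C:=\sup_a f(a)/a$ is finite, choose instead a rational $\tau_0$ with $f(\tau_0)/\tau_0\ge C/(1+\varepsilon)$. For $a\le\tau_0$ we then have $f(a)\le Ca\le(1+\varepsilon)g(a)$, and the rest is unchanged. ∎

### 2.4 Rounding

Fix $x\in\mathcal P$. We use three known results.

**(R1)** For a partition matroid, one can efficiently sample a feasible $R$ with $\Pr[i\in R]=x_i$ whose indicators are negatively associated (Srinivasan, 2001; Brändén and Jonasson, 2012). One applies pivotal sampling independently in each part, adding a dummy item to make the total mass an integer. In particular, for every nonincreasing function $u$ of $R\setminus\{i\}$,
$$\mathbb E[\mathbf 1\{i\in R\}\,u(R)]\ge x_i\,\mathbb Eu(R).$$

**(R2)** For any matroid, let $R$ contain each $i$ independently with probability $x_i$. There is a randomized map $\mathcal C$, with $\mathcal C(R)\subseteq R$ always feasible, such that $\kappa_i(R):=\Pr_{\mathcal C}[i\in\mathcal C(R\cup\{i\})]$ is nonincreasing in $R$ and $\mathbb E\kappa_i(R)\ge1-1/e$ whenever $x_i>0$. This is the monotone contention resolution scheme of Chekuri et al. (2014).

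**(R3)** For any matroid, one can efficiently sample a feasible $S$ with $\Pr[i\in S]=x_i$ and $\Pr[i,j\in S]\le x_ix_j$ for $i\ne j$ (Chekuri et al., 2010).

## 3 Gain or Leverage? On Measuring the Worth of an Item

### 3.1 Marginal Gains Can Mislead

Take $f=m$, a budget of $k$ items, and $0<\varepsilon<1$. Let $e_*,e_0,e_1,\dots,e_k,e_1',\dots,e_k'$ be orthonormal. The items are

$$B_0=e_0e_0^\top+\varepsilon e_*e_*^\top,\qquad B_i=(e_0/\varepsilon+e_i)(e_0/\varepsilon+e_i)^\top,\qquad B_i'=\varepsilon e_i'e_i'^\top\qquad(1\le i\le k).$$

Greedy first takes $B_0$. On the span of $e_0$ and $e_i$, the matrix $B_0+B_i$ has determinant $1$ and an eigenvalue at least $\varepsilon^{-2}$. The gain from $B_i$ is therefore at most $\varepsilon^2$, so greedy takes only the $B_i'$ from then on. It ends with value $1+k\varepsilon$. Yet the vectors defining $B_1,\dots,B_k$ have Gram matrix at least $I$, and these items have value $k$.

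### 3.2 An Upper Bound from Leverage

In this example $B_i$ has almost no marginal gain, but it has high leverage. We therefore build an upper bound on the optimum from leverage. Set

$$\theta:=\frac35,\qquad\beta:=\frac{65}{24},\qquad \varphi(p):=\frac{\theta p}{1-p},\qquad 
\xi(p):=\begin{cases}\varphi(p),&p\le1/4,\\ (16p-1)/15,&p\ge1/4.\end{cases}$$

The function $\varphi$ is the inverse of $a\mapsto a/(\theta+a)$.

**Lemma 3.1.** *The function $\xi$ is convex and nondecreasing. For $0\le p<1$,*

$$\xi(p)\le m(\varphi(p))\qquad\text{and}\qquad p+m(\varphi(p))\le\beta\,\xi(p).$$

*Proof.* The line $(16p-1)/15$ is tangent to the convex function $\varphi$ at $1/4$, and is at most $1$ on $[0,1]$. This gives convexity, monotonicity and the first inequality.

For $p\le1/4$, we have $p\le\frac53\varphi(p)$, so $p+m(\varphi(p))\le\frac83\xi(p)\le\beta\xi(p)$.

Since $\varphi(5/8)=1$, the function $p+m(\varphi(p))$ is convex on each of $[1/4,5/8]$ and $[5/8,1)$. On these intervals $\xi$ is affine, so it suffices to check the endpoints. At $5/8$ both sides equal $13/8$. As $p\to1$ they tend to $2$ and $\beta$. ∎

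For $R\subseteq[n]$ and any $i\in[n]$, define the leverage matrix

$$L_i(R):=A_i^{1/2}\big(\theta I+A_{R\cup\{i\}}\big)^{-1}A_i^{1/2}.$$

For $g=m$, define three scores:

$$\ell_i(R):=\operatorname{Tr}L_i(R),\qquad \chi_i(R):=\operatorname{Tr}m\big(\varphi(L_i(R))\big),\qquad \sigma_i(R):=\operatorname{Tr}\xi(L_i(R)).$$

For a general polygon, compute each score for the matrices $A_1/\tau_j,\dots,A_n/\tau_j$ and sum over $j$ with weights $w_j$.

**Proposition 3.2.** *For every polygon, the following hold.*

1. *The scores of $i$ are nonnegative, depend only on $R\setminus\{i\}$, and are nonincreasing in $R$. Moreover, $\chi_i(R)\le G(\{i\})$.*
2. *For all $O,R\subseteq[n]$,*
$$G(O)\le\sum_{i\in R}\ell_i(R)+\sum_{i\in O}\chi_i(R).$$
3. *$\ell_i(R)+\chi_i(R)\le\beta\,\sigma_i(R)$.*
4. *If $S\subseteq R$, then $\sum_{i\in S}\sigma_i(R)\le G(S)$.*

*Proof.* All four statements are preserved by nonnegative combinations, so assume $g=m$.

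Let $T:=A_i^{1/2}(\theta I+A_{R\setminus\{i\}})^{-1}A_i^{1/2}$. The Woodbury identity gives $L_i(R)=T(I+T)^{-1}$. Hence $0\preceq L_i(R)\prec I$ and

$$\varphi(L_i(R))=\theta A_i^{1/2}\big(\theta I+A_{R\setminus\{i\}}\big)^{-1}A_i^{1/2}\preceq A_i. \tag{2}$$

The matrix $L_i(R)$ decreases in the semidefinite order as $R$ grows. Statement 1 now follows from (T1) and (2).

For statement 2, let $Q:=\theta(\theta I+A_R)^{-1}$. By Lemma A.1, followed by (T3) and (T1),

$$G(O)\le\operatorname{Tr}(I-Q)+\operatorname{Tr}m\big(Q^{1/2}A_OQ^{1/2}\big)\le\operatorname{Tr}(I-Q)+\sum_{i\in O}\operatorname{Tr}m\big(A_i^{1/2}QA_i^{1/2}\big).$$

The first term is $\operatorname{Tr}\big(A_R(\theta I+A_R)^{-1}\big)=\sum_{i\in R}\ell_i(R)$. By (2), $A_i^{1/2}QA_i^{1/2}\preceq\varphi(L_i(R))$, so the $i$th summand is at most $\chi_i(R)$.

Statement 3 is Lemma 3.1 applied to the eigenvalues of $L_i(R)$.

For statement 4, let $X$ be the block row with blocks $A_i^{1/2}$, $i\in S$, so that $XX^\top=A_S$. The matrix $H:=X^\top(\theta I+A_S)^{-1}X$ has diagonal blocks $L_i(S)$. Its nonzero eigenvalues are $a/(\theta+a)$, where $a$ ranges over the nonzero eigenvalues of $A_S$. Statement 1, the convex case of (T2), and Lemma 3.1 give

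$$\sum_{i\in S}\sigma_i(R)\le\sum_{i\in S}\operatorname{Tr}\xi(L_i(S))\le\operatorname{Tr}\xi(H)\le\operatorname{Tr}m(A_S).\qquad∎$$

The proposition also bounds how much a dependent sampler, such as a stratified or determinantal one, can improve on independent sampling.

**Corollary 3.3.** *Let $f$ be admissible and concave, and let $O$ be any random set. If $R$ includes items independently with the same marginal probabilities, then $\mathbb EF(O)\le\frac{65}{24}\,\mathbb EF(R)$.*

*Proof.* Only finitely many eigenvalues occur, and on these $f$ agrees with a polygon. Take $R$ independent of $O$, and let $x$ be the vector of marginals. By Proposition 3.2,

$$\mathbb EF(O)\le\sum_ix_i\,\mathbb E[\ell_i(R)+\chi_i(R)]\le\beta\,\mathbb E\sum_{i\in R}\sigma_i(R)\le\beta\,\mathbb EF(R).\qquad∎$$

## 4 Approximation Algorithms

### 4.1 Arbitrary Matrices

Let $\rho:=1/\beta$ for partition matroids, and $\rho:=(1-1/e)/\beta$ otherwise. Write $\chi(R)$ for the vector with entries $\chi_i(R)$.

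**Proposition 4.1.** *Given a polygon and $x\in\mathcal P$, one can efficiently sample sets $S\subseteq R$, with $S$ feasible, such that for every $O$,*

$$G(O)\le\rho^{-1}\,\mathbb EG(S)+\big\langle\mathbf 1_O-x,\ \mathbb E\chi(R)\big\rangle. \tag{3}$$

*Proof.* By Proposition 3.2(2), it suffices to show that

$$W:=\mathbb E\sum_{i\in R}\ell_i(R)+\sum_ix_i\,\mathbb E\chi_i(R)\le\rho^{-1}\,\mathbb EG(S).$$

For a partition matroid, sample $R$ by (R1) and take $S=R$. Since $\chi_i$ is a nonincreasing function of $R\setminus\{i\}$,

$$W\le\mathbb E\sum_{i\in R}\big(\ell_i(R)+\chi_i(R)\big)\le\beta\,\mathbb E\sum_{i\in R}\sigma_i(R)\le\beta\,\mathbb EG(S).$$

For a general matroid, include each $i$ in $R$ independently with probability $x_i$. Then $W\le\beta\sum_ix_i\,\mathbb E\sigma_i(R)$. Let $S$ be a feasible subset of $R$ of maximum total weight, for the weights $\sigma_i(R)$. The matroid greedy algorithm finds it, and its weight is at least that of the set $\mathcal C(R)$ in (R2). By Proposition 3.2(4),

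$$\mathbb EG(S)\ge\sum_ix_i\,\mathbb E[\kappa_i(R)\sigma_i(R)]\ge(1-1/e)\sum_ix_i\,\mathbb E\sigma_i(R).$$

The last step uses Harris's inequality: two nonincreasing functions of independent variables have nonnegative covariance. ∎

It remains to make the inner product in (3) small, which online gradient ascent does on average.

*Proof of Theorem 1.1(a).* Assume $\delta(f)>0$, and compute the polygon of Lemma 2.1. Let $O$ be a feasible maximizer of $G$, and let $M:=\max_iG(\{i\})\le G(O)$. If $M=0$ the objective vanishes, so assume $M>0$.

Set $T:=\lceil kn/\varepsilon^2\rceil$, $s:=M^{-1}\sqrt{k/(nT)}$ and $x^1:=0$. In round $t$, sample $(R_t,S_t)$ from $x^t$ by Proposition 4.1. Let $x^{t+1}$ be the Euclidean projection of $x^t+s\chi(R_t)$ onto $\mathcal P$. After $T$ rounds, output the set $S$ among the $S_t$ with the largest value of $G$.

Projection does not increase the distance to $\mathbf 1_O$, and $\|\chi(R_t)\|^2\le nM^2$. Thus

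$$\|x^{t+1}-\mathbf 1_O\|^2\le\|x^t-\mathbf 1_O\|^2-2s\langle\mathbf 1_O-x^t,\chi(R_t)\rangle+s^2nM^2.$$

Summing over $t$ gives

$$\sum_{t=1}^T\langle\mathbf 1_O-x^t,\chi(R_t)\rangle\le\frac{k}{2s}+\frac{sTnM^2}{2}=M\sqrt{knT}. \tag{4}$$

Apply (3) conditionally on $x^t$, take expectations, and average over $t$. By (4), $\mathbb EG(S)\ge\rho(1-\varepsilon)G(O)$. Lemma 2.1 then gives the ratio $\rho\,\delta(f)(1-\varepsilon)/(1+\varepsilon)$ for $F$. Since $24/65>0.369$ and $(1-1/e)\cdot24/65>0.233$, a small constant $\varepsilon$ suffices. ∎

For partition matroids, $S_t$ is sampled without looking at the objective. The same algorithm therefore works when the data and the criterion change over time.

**Corollary 4.2.** *Fix a partition matroid and a sequence $G_1,\dots,G_T$ of objectives, each with its own polygon and matrices, satisfying $G_t(\{i\})\le M$. An efficient learner that sees $G_t$ only after choosing $S_t$ can ensure*

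$$\mathbb E\sum_tG_t(S_t)\ge\frac{24}{65}\Big(\max_{O\text{ feasible}}\sum_tG_t(O)-M\sqrt{knT}\Big).$$

*Proof.* Use the scores of $G_t$ in update $t$. Sum (3) over $t$ and apply (4). ∎

### 4.2 Small Matrices

When no single item is large, the concave relaxation can be rounded with almost no loss, in any dimension.

**Proposition 4.3.** *Suppose $\|A_i\|\le\eta$ for all $i$. Let $x\in\mathcal P$ and $\bar A:=\sum_ix_iA_i$, and sample $S$ by (R3). Then*

$$\mathbb E\operatorname{Tr}m(A_S)\ge(1-\sqrt\eta)\operatorname{Tr}m(\bar A).$$

*Proof.* Let $C$ be obtained by applying $a\mapsto\max(a,1)^{-1/2}$ to $\bar A$. Put $Y_i:=CA_iC$ and $Y:=CA_SC$. Then $\bar Y:=\mathbb EY=m(\bar A)\preceq I$. Since $C^2\preceq I$, (T1) gives $\operatorname{Tr}m(A_S)\ge\operatorname{Tr}m(Y)$.

Let $\Pi$ project onto the eigenspaces of $Y$ with eigenvalue above $1$. Then $\operatorname{Tr}\Pi\le\operatorname{Tr}Y$, and

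$$\operatorname{Tr}Y-\operatorname{Tr}m(Y)=\operatorname{Tr}\big(\Pi(Y-I)\big)\le\operatorname{Tr}\big(\Pi(Y-\bar Y)\big)\le\sqrt{\operatorname{Tr}Y}\,\|Y-\bar Y\|_F.$$

Distinct indicators have nonpositive covariance, and $\operatorname{Tr}(Y_iY_j)\ge0$. Hence

$$\mathbb E\|Y-\bar Y\|_F^2\le\sum_ix_i\operatorname{Tr}Y_i^2\le\eta\operatorname{Tr}\bar Y.$$

Taking expectations in the previous display and applying Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 1.1(c).* Assume $\delta(f)>0$. Take the polygon of Lemma 2.1 with all $\tau_j\ge\tau_0$, where $\tau_0$ depends only on $f$ and $\varepsilon$. Put $\eta:=\varepsilon^2\tau_0$. Maximize the concave function $\operatorname{Tr}g(\sum_ix_iA_i)$ over $\mathcal P$, and round by (R3). Proposition 4.3, applied at each scale $\tau_j$, gives $\mathbb EG(S)\ge(1-\varepsilon)\max_OG(O)$. Apply Lemma 2.1 and rescale $\varepsilon$. ∎

## 5 Non-Concave Objectives

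We use the following consequence of the PCP theorem and parallel repetition (Raz, 1998), applied to the regular instances of Feige (1998).

**Label Cover.** For every $\gamma>0$ there are finite alphabets $\Sigma_U,\Sigma_V$ and a perfect square $D$ for which the following problem is NP-hard. The input is a bipartite graph on $U\cup V$ in which every $v\in V$ has degree $D$, with a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ on each edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. One must distinguish between:

- YES: some labeling satisfies every edge;
- NO: every labeling satisfies at most a $\gamma$ fraction of the edges.

An even number of repetitions makes $D$ a square.

Given probability distributions $\mu_u$ on $\Sigma_U$, let $p_v$ be the law of $\pi_{uv}(b)$, where $u$ is a uniform neighbor of $v$ and $b\sim\mu_u$. In a NO instance,

$$\mathbb E_v\sum_cp_v(c)^2\le\mathbb E_v\max_cp_v(c)\le\gamma. \tag{5}$$

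Indeed, the middle expression is the expected fraction of satisfied edges when $u$ is labeled from $\mu_u$ and $v$ by a mode of $p_v$.

The reduction below produces a two-point spectrum in the YES case. In the NO case, every selection that fills all parts has a spectrum concentrated at the mean of those two points.

*Proof of Theorem 1.1(b).* Since $\delta(f)<\alpha\le1$, there are $0\le y_0<y_1$ and $w\in(0,1)$ such that

$$f(a_*)<\alpha\Phi,\qquad\text{where}\quad a_*:=(1-w)y_0+wy_1,\quad \Phi:=(1-w)f(y_0)+wf(y_1).$$

Write $\Delta:=y_1-y_0$. By continuity we may take $w$, $\sqrt{y_0}$ and $\sqrt\Delta$ rational. Let $q$ be a denominator of $w$, and fix $\varepsilon>0$ with $f(a_*)+4\varepsilon<\alpha\Phi$. Let $K$ be the constant of Lemma A.2 for $[0,y_1]$ and $\varepsilon$. Start from Label Cover with $\gamma\le\varepsilon/(K\Delta^2)$.

*Diagonal matrices.* Create the same number of coordinates for each pair $(v,\omega)\in V\times[q]^{\Sigma_V}$. This number will be fixed below, and $d$ denotes the total dimension. For $u\in U$ and $b\in\Sigma_U$, let $\Lambda_{u,b}$ be diagonal. Its entries at $(v,\omega)$ equal $\Delta/D$ if $uv$ is an edge and $\omega(\pi_{uv}(b))\le wq$, and equal zero otherwise.

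Add one further index $u=0$ with a single label and matrix $y_0I$. Let $n_0$ be the total number of pairs $(u,b)$.

*Rank-one items.* Construct $h_1,\dots,h_N\in\{\pm1\}^d$ such that, for uniform $r\in[N]$, the coordinates of $h_r$ are uniform and four-wise independent. This is possible in time polynomial in $d$, with $N$ a power of two (Alon et al., 1986). By repeating the list, make $N$ a power of four with $N\ge dy_1/\eta$.

Item $(u,r,b)$ is the outer product of the rational vector

$$N^{-1/2}\Lambda_{u,b}^{1/2}h_r$$

with itself. Its norm is at most $dy_1/N\le\eta$. A feasible set contains at most one item for each pair $(u,r)$. Since $F$ is monotone, it suffices to consider sets containing exactly one.

*YES case.* For every $r$, choose the label of $u$ from a satisfying labeling. Since $N^{-1}\sum_rh_rh_r^\top=I$, the matrix $A_S$ is diagonal. All neighbors of $v$ project to the same label. So a $w$ fraction of the diagonal entries equal $y_1$, and the rest equal $y_0$. Thus $F(S)=d\Phi$.

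*NO case.* Fix $S$. Let $\mu_u(b)$ be the fraction of indices $r$ with $(u,r,b)\in S$, and put

$$H_{u,b}:=\frac1N\sum_{r:\,(u,r,b)\in S}h_rh_r^\top,\qquad \Lambda:=\sum_{u,b}\mu_u(b)\Lambda_{u,b}.$$

Then $A_S=\sum_{u,b}\Lambda_{u,b}^{1/2}H_{u,b}\Lambda_{u,b}^{1/2}$.

The entries of $\Lambda$ at $(v,\omega)$ equal $y_0+\Delta\sum_cp_v(c)\mathbf 1\{\omega(c)\le wq\}$. They lie in $[y_0,y_1]$. For uniform $\omega$, they have mean $a_*$ and variance at most $\Delta^2\sum_cp_v(c)^2$. By (5), $\|\Lambda-a_*I\|_F^2\le d\Delta^2\gamma$. Lemma A.2 gives

$$\operatorname{Tr}f(\Lambda)\le d\big(f(a_*)+2\varepsilon\big). \tag{6}$$

Next we compare $A_S$ with $\Lambda$. The diagonal entries of $H_{u,b}$ all equal $\mu_u(b)$. By four-wise independence, the functions $r\mapsto h_r(z)h_r(z')$, for coordinates $z<z'$, are orthonormal under the uniform measure on $[N]$. The entry $H_{u,b}(z,z')$ is the inner product of one such function with the indicator of $\{r:(u,r,b)\in S\}$. Bessel's inequality gives $\|H_{u,b}-\mu_u(b)I\|_F^2\le2$, and hence

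$$\|A_S-\Lambda\|_F\le\sqrt2\,n_0y_1.$$

This bound does not depend on $d$.

Since $H_{u,b}\preceq I$, the spectra of $A_S$ and $\Lambda$ lie in the fixed interval $[0,\,y_0+\Delta|\Sigma_U|]$. Let $K'$ be the constant of Lemma A.2 for this interval and $\varepsilon$. Choose the number of copies so that $d\ge2K'n_0^2y_1^2/\varepsilon$, which keeps the reduction polynomial. Lemma A.2 and (6) now give

$$F(S)\le\operatorname{Tr}f(\Lambda)+2\varepsilon d\le d\big(f(a_*)+4\varepsilon\big)<\alpha d\Phi.\qquad∎$$

## 6 How Large Can the Constant Be?

For diagonal matrices and concave $f$, the objective is submodular and ratio $1-1/e$ is attainable. This is no longer possible for general matrices.

**Proposition 6.1.** *If $f$ is admissible and bounded, then every ratio $\alpha>1/2$ is NP-hard under partition constraints.*

*Proof.* Normalize $\sup f=1$. Fix an integer $r\ge2$ and $\varepsilon\in(0,1)$. Choose a rational $s>0$ with $f(s^2)\ge1-\varepsilon$, and an integer $N\ge r^2/\varepsilon$. For $t\in[N]$, let $z_t:=(1,t,\dots,t^{r-1})$.

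For a large integer $K$, let $B(t_1,\dots,t_r)$ be the matrix of the quadratic form

$$(y,y')\ \longmapsto\ s^2\|y\|^2+\sum_{j=1}^r\big(K\langle z_{t_j},y\rangle+sy_j'\big)^2\qquad\text{on }\mathbb R^r\times\mathbb R^r. \tag{7}$$

If all $t_j$ equal $t$, this form equals $s^2\|(y,y')\|^2$ on the hyperplane $\langle z_t,y\rangle=0$. By the min–max principle, $\operatorname{Tr}f(B)\ge(2r-1)(1-\varepsilon)$.

If the $t_j$ are distinct, the Vandermonde matrix $Z$ with rows $z_{t_j}$ is invertible. On the $r$-dimensional subspace $y'=-(K/s)Zy$, the Rayleigh quotient of (7) is at most $s^4\|Z^{-1}\|^2/K^2$. Thus $r$ eigenvalues tend to zero as $K\to\infty$. Fix $K$ so that $\operatorname{Tr}f(B)\le r(1+\varepsilon)$ for all distinct tuples.

Take a Label Cover instance with $\gamma\le\varepsilon/r^2$. Create a diagonal block of dimension $2r$ for every $v\in V$, every ordered tuple $(u_1,\dots,u_r)$ of its neighbors (allowing repetitions), and every $\omega\in[N]^{\Sigma_V}$.

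One item, in a part of its own, contributes $s^2\|y\|^2$ to every block. Each $u\in U$ gives a part of capacity one, with items $(u,b)$. In each block, item $(u,b)$ contributes the $j$th square in (7) for every $j$ with $u_j=u$, using $t_j=\omega(\pi_{uv}(b))$. By monotonicity, we again consider sets with one item from every part.

In the YES case, a satisfying labeling makes all $t_j$ equal in every block. In the NO case, (5) shows that in a uniform block, $t_j=t_{j'}$ with probability at most $\gamma+1/N$ for each $j\ne j'$. All $t_j$ are therefore distinct with probability at least $1-\varepsilon$. Every block has value at most $2r$, so the average value is at most $r(1+3\varepsilon)$.

The ratio of the NO value to the YES value is at most $r(1+3\varepsilon)/\big((2r-1)(1-\varepsilon)\big)$. This is below $\alpha$ for large $r$ and small $\varepsilon$. ∎

## 7 Conclusion

Under matroid constraints, the approximability of a monotone spectral criterion is governed by its concavity ratio $\delta(f)$. This number determines the best ratio within a universal factor, and determines it exactly in the limit of small items when $f(a)/a$ is bounded. Concavity alone suffices for a constant ratio, because leverage bounds the optimum even when marginal gains do not.

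Two questions remain open. The best constant valid for all concave criteria under partition constraints lies between $24/65$ and $1/2$. Also, our lower bounds use partition constraints, so they do not decide whether some functions with $\delta(f)=0$ are approximable under a cardinality constraint alone.

## Appendix A: Auxiliary Matrix Lemmas

**Lemma A.1.** *If $A\succeq0$ and $0\preceq Q\preceq I$, then*
$$\operatorname{Tr}m(A)\le\operatorname{Tr}(I-Q)+\operatorname{Tr}m(Q^{1/2}AQ^{1/2}).$$

*Proof.* Working in an eigenbasis of $A$ shows that

$$\operatorname{Tr}m(A)=\min_{0\preceq W\preceq I}\big[\operatorname{Tr}(I-W)+\operatorname{Tr}(WA)\big].$$

Let $W$ attain the corresponding minimum for $Q^{1/2}AQ^{1/2}$, and use $Q^{1/2}WQ^{1/2}$ in the formula for $A$. This gives

$$\operatorname{Tr}m(A)\le\operatorname{Tr}(I-Q)+\operatorname{Tr}\big(Q(I-W)\big)+\operatorname{Tr}\big(WQ^{1/2}AQ^{1/2}\big).$$

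The claim follows from $\operatorname{Tr}(Q(I-W))\le\operatorname{Tr}(I-W)$. ∎

**Lemma A.2.** *Let $f$ be continuous on $[0,y]$ and let $\varepsilon>0$. There is $K>0$, independent of $d$, such that all symmetric $d\times d$ matrices $A,B$ with spectra in $[0,y]$ satisfy*
$$|\operatorname{Tr}f(A)-\operatorname{Tr}f(B)|\le\varepsilon d+K\|A-B\|_F^2.$$

*Proof.* Uniform continuity and boundedness give $K$ with $|f(a)-f(a')|\le\varepsilon+K(a-a')^2$ on $[0,y]$. Sum this over the ordered eigenvalues. Then apply the Hoffman–Wielandt inequality $\sum_j(\lambda_j(A)-\lambda_j(B))^2\le\|A-B\|_F^2$. ∎
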